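\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sW}{\mathsf{W}}
\DeclareMathOperator{\med}{med}

\title{Exact Hierarchical Decoders for Contiguous Districting on a Grid:\\
Logarithmic Width for Two Zones, Linear Width for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing in a latent space removes a constraint without loss only if every code decodes to a feasible decision and every feasible decision has a code. We study such exact decoders for partitions of the $n\times n$ grid into contiguous zones. The decoders are top-down multi-resolution networks with a bounded receptive field at each level, and their width is the number of bits stored per site. For two zones we construct an exact decoder of width $O(\log n)$, in which each cell depends on only $O(\log^2 n)$ latent bits. A bottom-up network of the same shape needs width $\Omega(n)$ to test contiguity. For every fixed number of zones from three upward, we prove that the optimal width of an exact decoder is $\Theta(n)$. In that case width $\Omega(\sqrt{n/s})$ is needed even if the decoder, while always returning a contiguous plan, only has to reach the plans made of $s\times s$ squares. The results concern the set of outputs, not their distribution, and contiguity is the only constraint imposed.
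\end{abstract}

\section{Introduction}

Black-box optimization is a natural tool for policy problems such as drawing police zones, where a plan is expensive to evaluate and most assignments of regions to zones are not plans at all. Xing, Lee, Liu and Zhu \cite{xing} handle the second difficulty with a generative model. Their \texttt{CageBO} algorithm searches a latent space, decodes each candidate, and replaces any infeasible output by the nearest known feasible plan. This repair is responsible for the nearly linear term in their regret bound. The implicit constraint in their grid experiment is contiguity, which is also awkward to express in integer programs \cite{shirabe,validi}. Their approach thus raises a basic question: is there a decoder whose outputs are \emph{exactly} the contiguous plans?

Without further conditions the answer is trivially yes. One can read the code as an assignment, test it, and return a fixed plan when the test fails. But then almost all codes give the same plan, and changing one bit can erase an entire design. We ask instead for the structure found in hierarchical generators \cite{denton,karras,nvae}: a few coarse variables set the layout, and each finer variable acts only near its own location.

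Two hurdles stand in the way.
(1) Contiguity couples distant cells. Consider a zone shaped like an arch, with about $n/2$ horizontal bars inside it. Each bar must be attached at exactly one end. An unattached bar is cut off from its zone, and a bar attached twice cuts the other zone in two. So $\Omega(n)$ bits on the left of the map must match $\Omega(n)$ bits on the right.
(2) A top-down decoder cannot revise its coarse decisions. A conflict among fine variables must be settled on the spot, without harming either zone and without knowing how other conflicts are being settled.

In this paper we show that both hurdles can be overcome with logarithmic width for two zones, and that they cannot for three.

\medskip\noindent\textbf{Contributions.}
All results are for the $n\times n$ grid, contiguity through shared sides, and the pyramid networks of Section~\ref{sec:prelim} with a constant receptive radius.
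\begin{enumerate}
\item For two zones we construct an exact decoder of width $O(\log n)$. Decoding and encoding take time nearly linear in the number of cells (Theorem~\ref{thm:two}).
\item Testing the same constraint from the bottom up needs width $\Omega(n)$ (Proposition~\ref{prop:test}). In this model, generating feasible plans needs exponentially less width than recognizing them.
\item For every fixed number $J\ge3$ of zones, the optimal width of an exact decoder is $\Theta(n)$ (Theorem~\ref{thm:three}).
\item The obstruction for $J\ge3$ is not caused only by zones one cell thick. An always feasible decoder that reaches all plans made of $s\times s$ squares needs width $\Omega(\sqrt{n/s})$ (Theorem~\ref{thm:thick}).
\end{enumerate}

\noindent\textbf{Related work.}
Validity by construction is a familiar goal in molecule generation, where it is pursued with sequential grammars \cite{kusner,selfies}. Levin, Kileel and Boumal \cite{lkb} study how a parametrization of a feasible set changes local optima. Our concern is the existence of a parametrization that acts locally.

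In complexity theory, a map whose range is exactly a given set is called a proof system. Beyersdorff et al.\ \cite{bey} studied proof systems in which each output reads few inputs. Krebs et al.\ \cite{krebs} built such systems for regular languages and for undirected reachability between two vertices. The two-dimensional analogue of their construction for regular languages stores a full boundary state in each square. This gives width $O(n)$, which is the best bound we know how to obtain from earlier techniques. Reachability survives the addition of edges, whereas enlarging one zone may disconnect another.

Minsky and Papert \cite{mp} showed that perceptrons of bounded order cannot recognize connectedness, although the Euler characteristic is a sum of local terms (see also \cite{gray}). Connectedness can be checked locally with the help of a certificate \cite{reinhardt,kkp}, but such a check only detects errors. We use the Euler characteristic and the standard certificate by decreasing labels. The new ingredient is a local surgery that lowers the resolution of any two-zone plan while maintaining both.

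The lower bounds use height functions and frozen patterns, which come from the theory of tilings and graph homomorphisms \cite{thurston,chandgotia}. Najafgholizadeh and Afsharchi \cite{naj} show that local generators fail when the validity rules carry a varying quantity along an axis. Theorem~\ref{thm:three} rests on a related effect, which we derive from contiguity alone. Zhang and Alanwar \cite{zhang} study the coordination needed for exact generation under conservation constraints.

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setup.}
Let $n=2^K\ge2$. Cell $(i,j)$ lies in column $i$ and row $j$, with rows numbered upward. Distances are in the maximum norm. Two cells are \emph{neighbors} if they share a side, and they \emph{touch} if they share a side or a corner. Paths and connectivity refer to neighbors. A \emph{block} is a $2\times2$ square of cells. The outermost cells of the grid form its \emph{boundary cycle}.

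A \emph{$J$-plan} is a coloring of the cells with $0,\dots,J-1$ in which each color class, or \emph{zone}, is nonempty and connected. Let $\cS_{n,J}$ be the set of $J$-plans. A decoder $G$ maps codes to colorings. It is \emph{sound} if its range is contained in $\cS_{n,J}$, and \emph{exact} if its range equals $\cS_{n,J}$. For an exact decoder, minimizing $f$ over $\cS_{n,J}$ amounts to minimizing $f\circ G$ over all codes.

\medskip\noindent\textbf{Pyramid decoders.}
The \emph{sites} of level $k\in\{0,\dots,K\}$ are the dyadic squares of side $2^k$, each located at its center. Every site has a latent variable that ranges freely over its own set, and a code is a choice of all these variables. In a \emph{pyramid decoder} of width $w$ and radius $\rho$ (both positive integers), every site computes a state of $w$ bits. The state of a level-$k$ site is a function of the level-$k$ latents and the level-$(k+1)$ states within distance $\rho2^k$. The color of a cell is a function of its level-$0$ state. All these functions are arbitrary and may differ between sites.

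Given the level-$k$ states, the color of a cell depends only on latents of level below $k$ at distance less than $\rho2^k$. This gives the following splicing property.
\begin{quote}
(S) Suppose codes $z,z'$ give the same level-$k$ states, and let $U$ be a set of cells. Then some output agrees with $G(z')$ on $U$, and with $G(z)$ on all cells at distance at least $2\rho2^k$ from $U$.
\end{quote}
To see this, take from $z'$ the latents of level below $k$ at distance less than $\rho2^k$ from $U$, and take all others from $z$.

A \emph{pyramid recognizer} runs in the opposite direction. A level-$0$ state is a function of the colors within distance $\rho$. A level-$k$ state is a function of the level-$(k-1)$ states within distance $\rho2^k$. The top state determines whether the coloring is accepted.

\section{Proposed Method}

For two zones, called black and white, the decoder starts from a plan on a grid of constant size. It repeatedly enlarges the grid by about one percent and lets the code propose edits in small boxes. An edit is accepted if it passes a local test, which guarantees that the result is again a plan. The main work is to show that a constant number of rounds of edits at each size suffices to reach \emph{every} plan.

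\subsection{Labeled Plans}

A \emph{labeled plan} is a $2$-plan $x$ on a rectangular grid with a label $\ell(u)\ge0$ on each black cell $u$. Exactly one cell, the \emph{root}, has label $0$, and every other black cell has a black neighbor with a smaller label. White cells carry no labels. Their connectivity is controlled by the Euler characteristic
\[
\chi(x)=\#\{\text{black cells}\}-\#\{\text{pairs of black neighbors}\}+\#\{\text{all-black blocks}\}.
\]
A \emph{checkerboard} is a block in which no two neighbors have the same color.

\medskip\noindent\textbf{Local test.}
An edit replaces the colors and labels in a box. It is accepted if
\begin{enumerate}
\item[(T1)] it preserves the colors on the boundary cycle and the set of black cells labeled $0$;
\item[(T2)] it creates no checkerboard;
\item[(T3)] afterward, every black cell except the root has a black neighbor with a smaller label;
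\item[(T4)] it preserves $\chi$.
\end{enumerate}
Applied to a labeled plan, the test reads only cells within distance $2$ of the box. Lemma~\ref{lem:test} shows that an edit satisfying (T1) is accepted exactly when its result is a labeled plan.

\subsection{Sweeps and Stretches}

\textbf{Sweep.}
Each cell is the lower left corner of one $32\times32$ box, clipped to the grid. A sweep runs through the residue classes of this corner modulo $40$ in a fixed order. For each box in the current class, it reads a proposed edit from the code and applies it if it is accepted. Boxes in one class do not affect each other's tests, so they can be processed in parallel or in any order.

\medskip\noindent\textbf{Stretch.}
A row stretch with offset $o\in\{0,\dots,4\}$ and increment $\epsilon$ turns a grid with $a-\lfloor a/100\rfloor$ rows into one with $a$ rows by duplicating rows. In the new grid, the \emph{twin} rows are $r$ and $r+1$ for
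\begin{equation}\label{eq:twins}
r=100q+20o+10,\qquad 0\le q<\lfloor a/100\rfloor .
\end{equation}
When a black cell with label $\ell$ is duplicated, one copy gets $\ell$ and the other gets $\ell+\epsilon$. The upper copy gets $\ell$ if the cell above is black with a smaller label. Otherwise the lower copy gets $\ell$. Column stretches are defined symmetrically.

Put $n_0=n$ and $n_{t+1}=n_t-\lfloor n_t/100\rfloor$, and let $T$ be the first index with $n_T<100$. Since $0.99\,n_t\le n_{t+1}\le0.995\,n_t$ for $t<T$, we have $T=O(\log n)$. Let $\Lambda$ be a sufficiently large constant times $n^2$.

\begin{algorithm}[ht]
\caption{Exact decoder for two zones}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} A code $z$.
\STATE Read offsets $o_1,\dots,o_{2T}$ and a labeled plan on the $n_T\times n_T$ grid with integer labels below $\Lambda$. If the latter is invalid, use a fixed one.
\FOR{$t=1$ \textbf{to} $2T$}
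\STATE Stretch the rows ($t$ odd) or columns ($t$ even) to the next size in $n_{T-1},\dots,n_0$, with offset $o_t$ and increment $2^{-t}$.
\STATE Perform four sweeps, with proposed labels in $2^{-t}\Z\cap[0,\Lambda)$.
\ENDFOR
\STATE \textbf{return} the colors.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg} is an exact decoder for $\cS_{n,2}$. It is a pyramid decoder of radius $O(1)$ and width $O(\log n)$, with $O(\log n)$ latent bits per site. In particular, each cell depends on $O(\log^2n)$ latent bits. Decoding a code and finding a code for a given plan both take time $n^2\log^{O(1)}n$.
\end{theorem}

\begin{proposition}\label{prop:test}
Every pyramid recognizer of $\cS_{n,2}$ with radius $\rho$ has width $\Omega(n/\rho^2)$.
\end{proposition}

\begin{remark}
The encoder runs the algorithm backward. In a small window, each black strand has one end that leads toward the root. The encoder keeps the end of this kind with the smallest label, closes off the others, and joins all remaining ends to the one it kept. This preserves the label condition and $\chi$. The white zone therefore stays connected, even though its new connections may run through distant parts of the map. The window acquires a solid center, which makes room to delete a row. Proofs are in the appendix.
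\end{remark}

\begin{remark}
The number of bits read by a cell is optimal up to a factor $O(\log n)$, for any architecture. The argument is of the type used in \cite{bey}. Suppose each cell of an exact decoder depends on at most $t$ bits. For each interior cell $u$, fixing at most $5t$ bits makes $u$ black and its neighbors white, which forces the black zone to be $\{u\}$. These subcubes are disjoint, so $(n-2)^2\,2^{-5t}\le1$.
\end{remark}

\section{Three or More Zones}

With three zones, parallel strips can be colored $0,1,2,0,1,2,\dots$, and such a bundle resists local reconnection. The following results show that no other design avoids this difficulty.

\begin{theorem}\label{thm:three}
Let $3\le J\le n^2$. Every exact pyramid decoder for $\cS_{n,J}$ with radius $\rho$ has width at least
\[
\frac{n}{(240J)^3\rho^2}.
\]
There is an exact pyramid decoder with radius $1$ and width $O(n\log J+J)$.
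\end{theorem}

\begin{theorem}\label{thm:thick}
Let $J\ge3$, let $s$ be a power of two, and let $n/s$ be sufficiently large in terms of $J$. Suppose a sound pyramid decoder with radius $\rho$ outputs every $J$-plan that is constant on each dyadic square of side $s$. Then its width is $\Omega(\sqrt{n/s}/\rho^2)$.
\end{theorem}

\begin{remark}
The lower bounds use only (S). They allow unlimited local computation and latents of unlimited size. Up to a factor of two, they also hold for a decoder of any architecture with $w$ latent bits per site, if a level-$k$ latent affects only cells within distance $\rho2^k$. In that case the latents of level at least $k$ play the role of the level-$k$ states. We make no claim about running time for the upper bound in Theorem~\ref{thm:three}.
\end{remark}

\section{Conclusion}

Two-zone contiguity on a grid can be absorbed completely into a multi-resolution latent space of logarithmic width. With three or more zones, a pyramid decoder of constant radius and sublinear width must either return some infeasible plans, which then need a repair step such as that of \texttt{CageBO}, or omit some feasible ones.

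Our decoder is constructed rather than learned, and its constants are large. It does not reduce the dimension of the search space, and we prove no regret bound for optimizing over its codes. It remains open whether constant width suffices for two zones, whether population balance can be added at polylogarithmic width, and whether Theorem~\ref{thm:thick} is tight.

\appendix
\section{Details of Theoretical Analysis}

The proofs use three technical lemmas, which are stated and proved in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:two}}

\textbf{Every output is a plan.}
Sweeps preserve labeled plans by Lemma~\ref{lem:test}. A stretch keeps both zones connected. Before a stretch with increment $\epsilon$, all labels are multiples of $2\epsilon$, so every strict inequality between labels is inherited by their copies. The copy labeled $\ell+\epsilon$ has its twin as a smaller neighbor. The copy labeled $\ell$ is either the root or, by the choice of side, a neighbor of a copy of a smaller cell. Thus stretches also preserve labeled plans.

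\medskip\noindent\textbf{Shrinking a plan.}
Given a plan, label its black cells $0,1,2,\dots$ in breadth-first order. We shrink it through the grid sizes of Algorithm~\ref{alg} in reverse. For now the labels are distinct real numbers. We describe a row stage on a grid with $a\ge100$ rows and $b\ge99$ columns.

By Lemma~\ref{lem:test}, the color changes at most twice along the boundary cycle. For each change, mark the row of one of the two cells involved. Also mark the row of the root and the row of one white cell. The \emph{strips} of an offset $o$ consist of rows $r-7,\dots,r+7$, for $r$ as in \eqref{eq:twins}. Strips of different offsets are disjoint and at most four rows are marked. So some offset has no marked row in any of its strips. Fix this offset. Within each strip, columns $1$ and $b$ are then monochrome.

\emph{Phase 1.} In each strip, apply Lemma~\ref{lem:surgery} to the disjoint hexagons centered at $(c,r)$, for $c=20,40,\dots$ with $c\le b-10$. Call these columns $c$, together with columns $1$ and $b$, the \emph{posts}. Every post is now monochrome in rows $r-4,\dots,r+4$.

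\emph{Phase 2.} Apply Lemma~\ref{lem:surgery} to each rectangle formed by these nine rows between two consecutive posts, including the posts. Such a rectangle has between $11$ and $30$ columns. These steps do not recolor the posts. Afterward, rows $r$ and $r+1$ have identical colors.

Within a phase the steps can be performed in any order. Assign each step to the box with the same lower left corner as the bounding rectangle of its window. These boxes are distinct. We perform the steps in the reverse of the order in which a sweep visits their boxes.

Now merge each pair of twin rows, giving a merged black cell the smaller of its two labels. Both zones stay connected. The smaller cell of a pair had a smaller neighbor outside the pair, so the result is a labeled plan with distinct labels. Continue with the next stage.

\medskip\noindent\textbf{Every plan is an output.}
The grids have $O(n^2)$ cells in total, so $O(n^2)$ labels occur during the shrinking. Replace them all by their ranks, starting from $0$. They are now integers below $\Lambda$. Consider stage $t$ and put $\epsilon=2^{-t}$. The configuration after Phase~2 has the same colors as the stretch of the merged configuration. Two more phases make the labels equal as well. Each treats one black twin pair at a time, again in reverse sweep order.

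\emph{Phase 3.} Replace the larger label of the pair by the smaller label plus $\epsilon$. The changed cell has its twin as a smaller neighbor, and lowering its label harms no other cell.

\emph{Phase 4.} Exchange the two labels if the stretch rule requires it. Throughout this phase, the integer part of each label equals the label of the corresponding merged cell. The larger cell of a pair has its twin as a smaller neighbor. Every other black cell except the root has a neighbor with a smaller integer part. For an exchanged pair this follows from the stretch rule. In all other cases the smaller neighbor from the end of Phase~2 serves.

Each step of the four phases changes one box and leads from a labeled plan to a labeled plan with the same root and boundary colors. By Lemma~\ref{lem:test}, its reverse is an accepted edit. Hence the four sweeps of stage $t$ can undo Phases 4, 3, 2 and 1, with unused boxes proposing their current contents. The smallest plan, the offsets and these edits form a code for the given plan.

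\medskip\noindent\textbf{Size and running time.}
Labels are multiples of $2^{-2T}$ below $\Lambda$, so they have $O(\log n)$ bits. Rescale every intermediate grid to cover the $n\times n$ square. Assign a stage to level $\lfloor\log_2(n/b)\rfloor$, where $b$ is the longer side of the grid that it produces. Each level receives $O(1)$ stages, and each of its sites contains $O(1)$ cell centers of each such stage.

In a stretch to $a$ rows, row $j$ is a copy of row $0.99j+O(1)$ of a grid with $0.99a+O(1)$ rows. So a stretch moves information by $O(1)$ cell lengths, and the same is true of a sweep. Let a site store the offsets and the contents of its cells after the last stage of its level. Let its latent hold the proposals for the boxes of that level whose corner cells are centered in it. The top latent also holds the initial plan and the offsets, which are copied through the $O(1)$ levels above the first stage.

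This is a pyramid decoder with the stated radius, width and latent size. A cell depends on $O(1)$ sites of each level. Decoding and encoding each use $O(n^2)$ local operations. During encoding, the order of the labels can be kept in a balanced search tree. \qed

\subsection{Proof of Proposition~\ref{prop:test}}

We may assume $n\ge32\rho$. Let $\alpha,\beta$ be bit strings indexed by $j=2,4,\dots,n-4$. Color black the arch formed by columns $2$ and $n-1$ and row $n-1$, excluding the boundary cycle. For each index $j$, color black the cells $(4,j),\dots,(n-3,j)$, the cell $(3,j)$ if $\alpha_j=1$, and the cell $(n-2,j)$ if $\beta_j=0$. Color all other cells white. This coloring $x_{\alpha\beta}$ is a plan exactly when each bar is attached once, that is, when $\alpha=\beta$.

Take the largest $k$ with $\rho2^k\le n/16$. There are at most $(32\rho)^2$ level-$k$ sites. The state of each depends only on cells within distance $n/8$, so none depends on both $\alpha$ and $\beta$. If $x_{\alpha\alpha}$ and $x_{\beta\beta}$ give the same level-$k$ states, then $x_{\alpha\beta}$ gives them too and is accepted, so $\alpha=\beta$. Therefore $(32\rho)^2w\ge n/2-2$. \qed

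\subsection{Proof of Theorem~\ref{thm:three}}

The lower bound is trivial if $n<120J\rho$. Otherwise take the largest $k$ such that $m=\rho2^k\le n/(120J)$, and put $M=20Jm$. We translate coordinates freely.

\medskip\noindent\textbf{A family of plans.}
Consider the $2^m$ functions $\phi:\Z\to\Z$ that have increments in $\{0,1\}$, vanish on $(-\infty,0]$, and are constant on $[m,\infty)$. Put
\[
h_\phi(i,j)=i+\phi(j-i).
\]
This function is nondecreasing in $i$, differs by at most $1$ on touching cells, and satisfies
\begin{equation}\label{eq:diag}
h_\phi(i+1,j+1)=h_\phi(i,j)+1 .
\end{equation}
Each level set has one cell on each diagonal $j-i=\text{const}$, and forms a path that moves up and left. For $0\le t\le2M$, let $V_t$ be the part of level $t$ in rows $0,\dots,M$. These paths lie in columns $-m,\dots,2M$ and cover $[0,M]^2$. Choose cells $(b_t,0)$ and $(a_t,M)$ in $V_t$. Both $a_t$ and $b_t$ increase strictly with $t$.

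For $t\le2M-3$, join $V_t$ to $V_{t+3}$ as follows. From $(b_t,0)$ go down to row $-1-t$, left to column $-m-1-t$, up to row $M+1+t$, right to column $a_{t+3}$, and down to row $M$. These joining paths are nested and disjoint. Give color $t\bmod3$ to $V_t$ and its joining path. We obtain three disjoint connected sets within a square of side $5M+3$, and $n\ge6M$. Give one unused cell to each remaining color. Then repeatedly add an uncolored cell to a neighboring zone. The result is a plan $x_\phi$ that equals $h_\phi\bmod3$ on $[0,M]^2$.

\medskip\noindent\textbf{No two can be spliced.}
Suppose that $x_\phi$ and $x_\psi$ have codes with the same level-$k$ states. For $e=1,\dots,2J$, put
\[
B_e=[8me,\,8me+m]^2,\qquad Q_e=[8me-3m,\,8me+4m]^2 .
\]
The squares $Q_e$ are disjoint subsets of $[0,M]^2$. By (S), some plan $y$ agrees with $x_\psi$ on every $B_e$ and with $x_\phi$ on the border of every $Q_e$. By Lemma~\ref{lem:height}(a), some $Q_e$ contains no junction of $y$. Let $\eta$ be a lift of $y$ on this square, as in Lemma~\ref{lem:height}(c).

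The color cycle $0,1,2$ lifts to a line in the tree, passing through the value of $\eta$ at one corner of $Q_e$. Identify this line with $\Z$, respecting colors, so that $\eta=h_\phi$ at that corner. Then $\eta=h_\phi$ on the whole border. By \eqref{eq:diag}, the tree distance between the two ends of each diagonal $j-i=\text{const}$ of $Q_e$ equals its number of steps. So $\eta$ follows the unique shortest path along the diagonal, and $\eta=h_\phi$ on all of $Q_e$.

The first column of $B_e$ now shows that $\phi\equiv\psi\pmod3$ on $[0,m]$. Since the increments are $0$ or $1$, this gives $\phi=\psi$. There are at most $(240J\rho)^2$ level-$k$ sites, so $(240J\rho)^2w\ge m>n/(240J)$.

\medskip\noindent\textbf{Upper bound.}
The \emph{type} of a coloring of a dyadic square records the colors of its border cells and which of them lie in the same monochrome component of the square. For each color, it also records whether the number of components avoiding the border is zero, one, or more. The partition of the border is noncrossing, so a type takes $O(n\log J+J)$ bits. The types of four quarters determine the type of their union, and the type of the whole grid determines whether it is a plan.

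Let the top latent select the type of some plan. Each site above level $0$, given its own type, uses its latent to select and store four realizable types for its children that combine to its own. By induction, the output on each square has the type assigned to it. Every plan is obtained by selecting its own types. \qed

\subsection{Proof of Theorem~\ref{thm:thick}}

We construct plans on a grid of side $N=n/s$ and then enlarge each cell to an $s\times s$ square. Put $A=\lfloor\sqrt N/10\rfloor$ and $H=2A+3$. For large $N$ we can choose rows
\[
N/4<r_1<v_1<\dots<r_A<v_A<3N/8
\]
with consecutive terms at least $2H$ apart. For $\beta\in\{0,1\}^A$, let $p=p_\beta$ be an integer function with increments in $\{-1,0,1\}$ that vanishes outside $(N/4,3N/8)$, is monotone between consecutive listed rows, and satisfies
\[
p(r_e)=2e+2+\beta_e,\qquad p(v_e)=-e .
\]
Let $d(i,j)$ be the distance to the boundary cycle. Let $c=0$ on the lower half $j\le N/2$ and $c=3$ on the upper half. With $\med$ denoting the median, define
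\[
g(i,j)=\med\bigl(p(j),\,i-\tfrac{3N}4,\,i-\tfrac N4\bigr),\qquad h_\beta=\med(g,\,c-d,\,c+d).
\]
Within each half, $h_\beta$ differs by at most $1$ on touching cells.

\medskip\noindent\textbf{The coloring $h_\beta\bmod3$ is a plan.}
First replace $p$ by $0$, which gives a double spiral. Let $L_t$ and $U_t$ be the cells of height $t$ in the lower and upper halves. Each is nonempty exactly when $-N/4<2t-c\le N/4$. It then consists of the columns $g=t$, cut off at the frame $d=|t-c|$, together with the part of that frame on their right if $t>c$, on their left if $t<c$, or on both sides if $t=c$. So it is connected.

Along the sequence $\dots,U_t,L_t,U_{t+3},L_{t+3},\dots$ the number $2t-c$ increases, so the nonempty terms are consecutive. They meet across the middle of the grid: $U_t$ meets $L_t$ in a column where $g=t$, and $L_t$ meets $U_{t+3}$ on the frame $d=|t|$. Hence each color class is connected.

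Restoring $p$ changes heights only in the interior of the rectangle $[N/4-H,\,3N/4+H]\times[N/4,\,3N/8]$, on which $h_\beta=g$. Each level $|t|\le H$ meets each row of this rectangle in a nonempty interval. The intervals in consecutive rows overlap, since otherwise two touching cells would differ by at least $2$. So each level remains connected within the rectangle, and the zones remain connected.

\medskip\noindent\textbf{Junctions and extra zones.}
Call the columns $i\le3N/8$ the \emph{left part} and the columns $i>5N/8$ the \emph{right part}. Suppose the left part contained no junction. A lift to $\Z$ would differ from $h_\beta$ by a constant on each half, and would be equal on neighbors of the same color. This is impossible, because $h_\beta(i,N/2+1)-h_\beta(i,N/2)$ equals $3$ for $i=1$ and $0$ for $i=3N/8$. So the left part contains a junction, necessarily in the two middle rows. The same holds for the right part.

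Give each color $3,\dots,J-1$ to a single cell of row $N/8$ between columns $N/4+2$ and $3N/8-2$, with these cells at mutual distance at least $3$. Each is surrounded by cells of height $0$. Enlarging by the factor $s$ gives a $J$-plan $x_\beta$. We keep the old names for rows and heights.

\medskip\noindent\textbf{No two can be spliced.}
Take the largest $k$ with $\rho2^k\le n/8$; if there is none, the theorem is trivial. Suppose that $x_\alpha$ and $x_\beta$ have codes with the same level-$k$ states, where $\alpha_e=1$ and $\beta_e=0$. By (S), some plan $y$ agrees with $x_\alpha$ on the left part and with $x_\beta$ on the right part. Let $\Sigma$ be the vertical strip between the two parts, including the nearest column of each.

The extra zones are enclosed in the left part, so only colors $0,1,2$ occur in $\Sigma$. The two junctions are still present. By Lemma~\ref{lem:height}(b), $\Sigma$ has no junction and its bottom row uses at most two colors. Let $\eta:\Sigma\to\Z$ be the lift that equals $h_\alpha$ on the left column. Both ends of the bottom row have color $0$, and $\eta$ takes at most two consecutive values along that row. So $\eta=0$ at both ends, and $\eta=h_\beta$ on the right column.

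Put $\tau=2e+3$. Let $D$ be the component of $\{\eta\ge\tau\}$ that meets the left column in row $r_e$. We claim that $D$ meets the right column. In the left part, the set $\{h_\alpha\ge\tau\}$ is a union of mutually non-neighboring rectangles, each meeting the left column in one interval. Add to $D$ the rectangles that it meets. If $D$ missed the right column, every step out of the enlarged set would lower the height from $\tau$ to $\tau-1$, and so would change color. Since all three colors occur in the right part, some zone would be disconnected. This proves the claim.

On the right column, $h_\beta\ge\tau$ only above row $v_e$. So a path in $\{\eta\ge\tau\}$ runs from row $r_e$ on the left to a row above $v_e$ on the right. The same argument, with the rectangles $\{h_\beta\le-e\}$ of the right part, gives a path in $\{\eta\le-e\}$ from row $v_e$ on the right to a row above $r_e$ on the left. The endpoints of the two paths alternate around $\Sigma$. The paths therefore share a cell, which is impossible.

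Thus the $2^A$ plans require distinct level-$k$ states. There are at most $(16\rho)^2$ level-$k$ sites, so $(16\rho)^2w\ge A$. \qed

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}[Local test]\label{lem:test}
A $2$-plan has no checkerboard and has at most two color changes along the boundary cycle. An edit of a labeled plan that satisfies \textup{(T1)} yields a labeled plan if and only if it satisfies \textup{(T2)--(T4)}.
\end{lemma}

\begin{proof}
A checkerboard, or four boundary cells of alternating colors, would force a black path to cross a white path. This proves the first assertion.

For any coloring, $\chi$ is the Euler characteristic of the planar complex spanned by the centers of the black cells. It equals the number of components minus the number of holes. Without checkerboards, touching white cells lie in the same white component, so the holes correspond to the white components that avoid the boundary cycle. Suppose also that black is connected and that the boundary cycle has at most two color changes. Then the number of white components is
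\[
1-\chi+\mathbf 1[\text{some boundary cell is white}].
\]
Condition (T3) implies that black is connected. So, given (T1)--(T3), the edited coloring has exactly one white component if and only if (T4) holds. Conditions (T2) and (T3) hold in every labeled plan.
\end{proof}

A \emph{window} is a subset of the grid of one of two kinds. A \emph{hexagon} is a translate of $\{(i,j):|j|\le7,\ |i|+|j|\le9\}$. A \emph{rectangular window} is a rectangle with nine rows and at least five columns, whose first and last columns are each monochrome. The \emph{ring} of a window is the cyclic sequence of its cells that have a side on its border. Its other cells are \emph{interior}.

\begin{lemma}[Surgery]\label{lem:surgery}
Consider a labeled plan with distinct real labels, and a window $Q$ that misses the root and at least one white cell. By changing colors in the interior of $Q$ and labels in $Q$, one can obtain a labeled plan with distinct labels and the same root, such that:
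\begin{itemize}
\item if $Q$ is a hexagon, the middle eleven cells of its central column have one color;
\item if $Q$ is rectangular, its middle five rows have identical colors.
\end{itemize}
\end{lemma}

\begin{proof}
Both zones are connected and have cells outside $Q$. So every cell of $Q$ is joined to the ring by a monochrome path in $Q$. If the ring is monochrome, then so is $Q$, and nothing needs to change. Assume that it is not.

\emph{Step 1: letters.}
An \emph{arc} is a maximal run of black ring cells. A \emph{piece} is a component of the black cells of $Q$, where consecutive ring cells also count as adjacent. Let $a(C)$ be the cell with the smallest label in piece $C$. It has a smaller black neighbor, which must lie outside $Q$. So $a(C)$ is on the ring.

Let $C_0$ be the piece containing the smallest label in $Q$. For each piece $C\ne C_0$, give the arc containing $a(C)$ its own \emph{inactive} letter. Give all other arcs the letter $\sA$, and give white ring cells the letter $\sW$. There are as many black letters as pieces. We will give letters, and hence colors, to the interior cells so that:
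\begin{enumerate}
\item[(i)] no checkerboard is created;
\item[(ii)] every white cell of $Q$ has a white path in $Q$ to the ring;
\item[(iii)] the cells with any one black letter are connected, and cells with different black letters are never neighbors.
\end{enumerate}

\emph{Step 2: preparing the corners.}
This step is needed only for a hexagon, which we center at the origin. We fill the triangle $i\ge2$, $j\ge0$, $i+j\le9$, and treat its three mirror images in the same way. Let $u_t$ be the word on the diagonal $i+j=t$, read starting from column $2$. The word $u_9$ lies on the ring and has length $8$. We obtain $u_t$ from $u_{t+1}$ by deleting one letter.

For $t=8,7,6$, delete one of two equal adjacent letters, or an inactive letter between two $\sW$'s, or a $\sW$ between two $\sA$'s. These deletions preserve the first and last letters, and never make different black letters adjacent. One of them is always possible. Indeed, the word has length at least $6$. If it has no equal adjacent letters, it contains five consecutive letters colored white, black, white, black, white. Either one of these two black letters is inactive or both are $\sA$. For $t=5,\dots,2$, delete the first letter. The last letter never changes, so the upper and lower triangles agree on row $0$.

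Each filled cell copies the cell above it or the cell to its right. Hence no checkerboard has its lower left corner at a filled cell, and each filled cell is joined to the ring through its own letter. The two cells it may copy are consecutive in a word, so different black letters never become neighbors. If these two cells have the same letter, the filled cell joins them. Finally, an $\sA$ outside column $2$ is deleted only next to another $\sA$, so it always has an $\sA$ neighbor on the next diagonal. Thus every $\sA$ is joined to column $2$.

\emph{Step 3: filling a rectangle.}
It remains to fill a rectangle $R$, which is $Q$ itself or the part $|i|\le2$ of the hexagon. Its ring carries letters, including at least one $\sA$, and different black letters are never consecutive. At each corner, the first four cells of the vertical side, which we call an \emph{arm}, have the same letter. Give an interior cell of $R$ the letter $\sW$ if it touches an inactive cell of the ring of $R$, and the letter $\sA$ otherwise.

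The \emph{core}, consisting of the interior cells that do not touch the ring, is a nonempty black rectangle. Near a corner, use coordinates in which the arm is $(0,0),\dots,(0,3)$ and $R$ lies in the positive quadrant. We make two observations.
\begin{itemize}
\item If $(1,1)$ is black, the arm is not inactive. Then $(1,2)$ is black, since the only ring cells it touches are in the arm.
\item Let $u$ be a ring cell with letter $\sA$, other than a corner or a cell of the form $(0,1)$. Its interior neighbor is black. Indeed, that neighbor touches only $u$, the two ring cells consecutive to $u$, and possibly further cells of an arm containing one of those two. None of these is inactive.
\end{itemize}
By the first observation, all black interior cells are joined to the core. By the second, so is every run of $\sA$'s on the ring. No black interior cell touches an inactive cell. With Step~2, this gives (iii).

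The interior cells touching an inactive run form a white path. The run is followed by a white ring cell $v$. If $v$ is not a corner, its interior neighbor lies on this path. If $v=(0,0)$, the arm is white and the path contains $(1,1)$, a neighbor of $(0,1)$. With Step~2, this gives (ii).

For (i), consider a block in $R$. A corner block contains two cells of an arm. Any other block meeting the ring contains two consecutive ring cells, and we may assume that exactly one is black. If it is inactive, both interior cells of the block are white. If it is an $\sA$, its interior neighbor is black by the second observation. A block of interior cells contains two neighboring core cells unless it has the form $\{1,2\}^2$. In that case $(2,2)$ is black, and the first observation applies. Every other block containing an interior cell of $Q$ was covered in Step~2.

For a hexagon, the core is the required column of eleven cells. For a rectangular window, the only ring cells touched by interior cells of the middle five rows lie in the two monochrome sides. So these rows are identical.

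\emph{Step 4: labels.}
By (iii), the new pieces are the black letter classes. The inactive class of $C$ contains $a(C)$, and the class of $\sA$ contains $a(C_0)$. Call these cells \emph{anchors}. Each anchor keeps its label and its smaller neighbor outside $Q$. Give the other cells of its class distinct labels just above the anchor's, below all larger labels in use, and increasing with path distance from the anchor within the class. The anchor had the smallest old label among the ring cells of its class. So no label on the ring increases, and (T3) holds both inside and outside $Q$. Condition (T1) is clear, and (T2) is (i).

\emph{Step 5: the Euler characteristic.}
Take the square complex on the cell centers, and split a square into two triangles wherever the ring makes a diagonal step across it. In the absence of checkerboards, this does not change the Euler characteristic of the subcomplex spanned by the black vertices. The ring is now a cycle that bounds a disc.

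The part of the black subcomplex outside the closed disc is unchanged by the surgery. The part inside has no holes, before or after. A hole would contain a white vertex, and every white vertex of the disc has a white path to the ring. So the Euler characteristic of this part is the number of pieces, which is unchanged. Thus (T4) holds, and Lemma~\ref{lem:test} completes the proof.
\end{proof}

A \emph{junction} is a block that meets at least three zones. Let $\mathcal T$ be the universal cover of the complete graph on the colors. It is the colored tree in which each vertex has exactly one neighbor of each other color. For three colors, $\mathcal T$ is $\Z$, colored modulo $3$.

\begin{lemma}[Junctions and lifts]\label{lem:height}
Let $J\ge3$ and consider a $J$-plan.
\begin{enumerate}
\item[(a)] There are at most $2J-4$ junctions.
\item[(b)] If two blocks each meet zones $0$, $1$ and $2$, then no other block meets all three, and neither does the boundary cycle.
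\item[(c)] On a rectangle with at least two rows, at least two columns and no junction, the plan has a \emph{lift}: a color-preserving map to $\mathcal T$ that sends touching cells to equal or adjacent vertices. Its value at one cell may be any vertex of the correct color. Along a path, it is determined by its first value and the colors.
\end{enumerate}
\end{lemma}

\begin{proof}
Put a new vertex at the center of each of the $q$ junctions, and join it to three of its cells that lie in different zones. Contract each zone to a vertex. The new edges form a simple planar bipartite graph, so $3q\le2(J+q)-4$. This proves (a). For (b), use the same construction with zones $0,1,2$, allowing also a vertex in the outer face. A counterexample would give a planar drawing of $K_{3,3}$.

For (c), the simplicial complex whose faces are the subsets of blocks in the rectangle is simply connected. Since each block has at most two colors, the coloring is a simplicial map from this complex to the complete graph on the colors. The claims are the standard lifting properties of the universal cover.
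\end{proof}

\end{document}
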